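# When Are Local Optimality Conditions Nearly Sufficient for the ℓ₂-ℓ₀ Problem? A Classification of Finitely Supported Convolution Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how far from the minimum of ℓ₀-regularized least-squares a point can be when it passes a local optimality test. The variables are real and unconstrained. The operator is a periodic convolution with fixed, finitely supported filters, in any dimension and with any number of channels. For every such operator, we determine whether local tests control the objective uniformly in the data, the penalty parameter $\lambda$, and the grid size. The answer depends on two conditions on the symbol: its rank is constant on the unit torus, and its reduced minors have no common zero on the complex torus. If both hold, every point that cannot be improved inside a window of side $w$ is within a factor $1+O(1/w)$ of the minimum. If either fails then, for every $k$, there are instances with an arbitrarily bad strict local minimizer of the CEL0 relaxation that cannot be improved by inserting $k$ variables, deleting any number of variables, and refitting. The first condition alone decides whether the gap per unknown is $O(\lambda/w)$. The second one fails for some well-conditioned operators. Both hold for super-resolution by an integer factor with a truncated Gaussian kernel, for all but finitely many widths.

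**Keywords** ℓ₀-regularized least-squares · Optimality conditions · CEL0 · Deconvolution · Super-resolution · Laurent polynomial modules

## 1 Introduction

Deconvolution, super-resolution, and convolutional sparse coding all seek a sparse vector $x\in\mathbb R^N$ that explains data $y\in\mathbb R^M$ through a matrix $A$ made of translated filters. A natural estimate is a minimizer of

$$F_0(x)=\frac12\|Ax-y\|^2+\lambda\|x\|_0,\tag{1}$$

where $\lambda>0$ and $\|x\|_0$ is the number of non-zero entries of $x$. This problem is NP-hard, and the algorithms used on images stop at points that pass some local test. We determine the finitely supported convolution operators for which such tests guarantee a value close to $F_0^\star=\min F_0$.

### 1.1 Guarantees for (1): A Brief Literature Review

A first family of guarantees assumes that small sets of columns are well conditioned. It includes landscape results for exact relaxations [6,8] and recovery results for convolutional dictionaries [20]. These assumptions are very restrictive for the highly correlated columns met in super-resolution. For general matrices, and under a complexity hypothesis, efficient sparse approximation must pay for the restricted condition number [16].

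A second family exploits a banded or tree-like structure. Approximation schemes are given in [5,10], with a cost that depends on the conditioning or on the size of the variables. Exact methods under margin or probabilistic assumptions are given in [4,9]. These methods require a small bandwidth or treewidth, which two-dimensional images do not have.

Finally, many discrete problems on lattices and planar graphs are nearly solved by shifting a grid [1,13] or by local search [7,14,18]. There, cutting a solution along the boundary of a region has a bounded cost per boundary element. This fails for (1): amplitudes are unbounded, so a cut can create an arbitrarily large residual.

### 1.2 Necessary Optimality Conditions

Building on [3,19], Soubies, Blanc-Féraud, and Aubert [23] ordered the usual necessary conditions for (1) by inclusion. These include L-stationarity, strict local optimality for the CEL0 relaxation [22], and conditions based on small changes of the support. Their experiments suggest that stronger conditions give lower objective values, although the picture is less clear for Toeplitz matrices. Larger neighbourhoods extend this hierarchy [12,26].

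An inclusion between two sets of candidates gives no bound on their objective values. The question behind the hierarchy is thus whether a test of fixed size can certify near-optimality on arbitrarily large problems.

### 1.3 Contributions and Roadmap

We answer this question, for window and support tests (Section 2) and in the worst case, for all periodic convolutions with finitely supported filters.

- We prove a dichotomy with an explicit algebraic criterion. Either window tests give the ratio $1+O(1/w)$, or even much stronger support tests give no finite ratio at any level (Section 3).
- For operators with a right inverse of finite range, we obtain a bound that does not involve the conditioning. It applies to truncated Gaussian super-resolution for all but finitely many widths (Section 4).
- When the criterion holds, we derive an approximation scheme in real arithmetic. We also show that the rate $1/w$ cannot be improved in general (Section 5).

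To our knowledge, no necessary and sufficient criterion of this kind was known. The main part of the proof is the necessity of the second condition (Appendix D).

### 1.4 Notations

The elements of $\mathbb G_n=(\mathbb Z/n\mathbb Z)^d$ and of $\mathbb Z^d$ are called *sites*, and $|s-s'|$ is the distance induced by the sup norm. Entries of vectors are attached to sites, and $x_s$ is the block of $x$ at site $s$. We write $\sigma_x$ for the support of $x$ and $\Sigma_x=\{s:x_s\neq0\}$ for its set of sites. The matrix $P_U$ sets to zero the entries at sites outside $U$.

A matrix has *range* $\ell$ if its block $(s,s')$ vanishes whenever $|s-s'|>\ell$. A *window* of side $w$ is a translate of $\{0,\dots,w-1\}^d$ in $\mathbb G_n$. It is the whole grid if $w\ge n$. The columns of $A$ are denoted $a_i$, and $f(x)=\frac12\|Ax-y\|^2$.

Let $\mathcal R=\mathbb R[z_1^{\pm1},\dots,z_d^{\pm1}]$, $\mathbb C^*=\mathbb C\setminus\{0\}$, and let $\mathbb T^d$ be the unit torus. A *symbol* is a matrix $H(z)=\sum_{|m|\le\ell}H_mz^m\in\mathcal R^{p\times q}$, where $\ell\geq1$. It defines the operator

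$$(Ax)_s=\sum_{|m|\le \ell}H_m\,x_{s-m},\qquad s\in\mathbb G_n,\tag{2}$$

with $N=qn^d$ and $M=pn^d$. If $\zeta_1^n=\dots=\zeta_d^n=1$, then $A$ acts on the mode $(\xi\zeta^{-s})_s$ by multiplying $\xi$ by $H(\zeta)$. An *instance* is a triple $(n,y,\lambda)$ with $n>4\ell$.

## 2 Local Optimality Conditions: Definitions and Known Relationships

We use a weak condition for the upper bounds and a strong one for the lower bounds.

**Definition 1 (Window optimality)** A point $x$ is $w$-window optimal with tolerance $\theta\ge0$ if $F_0(x)\le F_0(x+v)+\theta\lambda$ whenever $\Sigma_v$ is contained in a window of side $w$. Unless specified, $\theta=0$.

**Definition 2 ($k$-support optimality)** A point $x$ is $k$-support optimal if $F_0(x)\le F_0(u)$ for all $u$ such that $\#(\sigma_u\setminus\sigma_x)\le k$.

Both conditions are necessary for global optimality. The first one freezes all the entries outside one window. The second one allows $k$ insertions anywhere, any number of deletions, and a refit of all the amplitudes. Hence $qw^d$-support optimality implies $w$-window optimality.

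Let $\tilde F$ be the CEL0 relaxation of $F_0$ [22]. We only need the following description.

**Proposition 1 (Strict local minimizers of $\tilde F$ [23, Proposition 1 and Theorem 3])** *Let $A$ have no zero column. A point $x$ is a strict local minimizer of $\tilde F$ if and only if the columns indexed by $\sigma_x$ are independent and*

$$\begin{cases}\langle a_i,Ax-y\rangle=0\ \text{ and }\ |x_i|>\sqrt{2\lambda}/\|a_i\| & \text{for } i\in\sigma_x,\\ |\langle a_i,Ax-y\rangle|<\sqrt{2\lambda}\,\|a_i\| & \text{for } i\notin\sigma_x.\end{cases}$$

**Definition 3 ($k$-stability)** A point is $k$-stable, for $k\ge1$, if it is $k$-support optimal and is a strict local minimizer of $\tilde F$.

A $k$-stable point satisfies every condition in the hierarchy of [23], except possibly global optimality. It also passes the tests of the SBR algorithm [24], all swap tests, and the block-$k$ test of [26].

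## 3 Classification of Convolution Operators

### 3.1 Two Conditions on the Symbol

Let $r$ be the rank of $H$ over the field of rational functions, and let $H'$ consist of $r$ independent rows of $H$. For a set $S$ of $r$ columns, put $b_S=\det(H'_S)/\delta$, where $\delta$ is the greatest common divisor of these determinants. The $b_S$ are the *reduced minors* of multidimensional systems theory [17]. Up to a common unit of $\mathcal R$, they do not depend on the chosen rows.

**Condition 1.** *The rank of $H(\zeta)$ equals $r$ for all $\zeta\in\mathbb T^d$.*

**Condition 2.** *The reduced minors have no common zero in $(\mathbb C^*)^d$.*

Condition 1 says that the non-zero singular values of $A$ are bounded below uniformly in $n$. Condition 2 is of a different nature, since it also involves points far from the unit torus.

### 3.2 Main Result

**Theorem 1 (Classification)** *Let $H$ be a symbol without zero column and let $A$ be given by (2). There is a constant $C$, depending only on $H$, such that the following statements hold.*

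1. *Under Conditions 1 and 2, for all instances and all $w\ge C$, every $w$-window optimal point satisfies*
$$F_0(x)\le(1+C/w)\,F_0^\star.$$
2. *Under Condition 1, for all instances and all $w\ge C$, every $w$-window optimal point satisfies*
$$F_0(x)\le F_0^\star+C\lambda N/w.$$
3. *If Condition 1 fails then, for all $k,T\ge1$, there is an instance for which $x=0$ is $k$-stable and*
$$F_0(0)\ge T\,(F_0^\star+\lambda N).$$
4. *If Condition 2 fails then, for all $k,T\ge1$, there are an instance and a $k$-stable point $x$ such that $Ax=y\ne0$ and*
$$F_0(x)\ge T\,F_0^\star.$$

Points 1 and 2 are proved in Appendix B, point 3 in Appendix C, and point 4 in Appendix D. They are summarized in Table 1.

**Corollary 1 (Dichotomy)** *For a symbol without zero column, the following are equivalent.*

- *(a) For some $k$ and $T$, all $k$-stable points of all instances satisfy $F_0(x)\le TF_0^\star$.*
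- *(b) For some $C$ and all $w\ge C$, all $w$-window optimal points of all instances satisfy $F_0(x)\le(1+C/w)F_0^\star$.*
- *(c) Conditions 1 and 2 hold.*

*Proof.* Point 1 gives (c) ⇒ (b). Taking $k=qw^d$ gives (b) ⇒ (a). Points 3 and 4 give (a) ⇒ (c), because $F_0^\star>0$ when $y\neq0$. □

Thus any finite guarantee for one of the strong tests forces the weak tests to be asymptotically exact.

**Table 1:** Worst case over all instances. "Unbounded" holds for $k$-stable points, for every $k$.

| Symbol | $F_0(x)/F_0^\star$ | $(F_0(x)-F_0^\star)/(\lambda N)$ | Example |
|---|---|---|---|
| Conditions 1 and 2 | $1+O(1/w)$ | $O(1/w)$ | $(1,\ 1+z_1)$ |
| Condition 1 only | unbounded | $O(1/w)$ | $(z_1-2,\ z_2-2)$ |
| Condition 1 fails | unbounded | unbounded | $1+z_1$ |

### 3.3 Examples and Ideas of the Proof

Condition 2 is automatic when $r=q$, since there is then a single minor. For plain deconvolution ($p=q=1$), the hierarchy therefore converges exactly when the transfer function does not vanish on $\mathbb T^d$. It fails for a moving average. Condition 2 is also automatic when $d=1$, because $\mathcal R$ is then a principal ideal domain.

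A new obstruction appears for images. For $H=(z_1-2,\ z_2-2)$, all $M$ singular values of $A$ lie in $[\sqrt2,3\sqrt2]$, yet Condition 2 fails at $(2,2)$. After multiplying $v_s$ by $2^{s_1+s_2}$, the finitely supported solutions of $Hv=0$ become the circulations on the square lattice. A large square loop cannot be shortened by a local change.

Appendix D shows that every failure of Condition 2 produces such irreducible elements. If they did not exist, repeated local shortening would reduce any element of the kernel to zero without moving far from its support. We prove that this confinement survives when one variable is replaced by a complex number. An induction on $d$ then excludes every common zero.

Several ingredients come from elsewhere. Averaging over windows is the shifting argument of [1,13], used for local search in the manner of [7,14,18]. The link between reduced minors and polynomial splittings is classical [17]. Irreducible elements are analogous to the locally minimal chains of [15], and the shortening process to Dehn's algorithm. Modules over Laurent rings are a standard tool for lattice codes [11,21]. Step 1 of Lemma 4 is close in spirit to the link between controllability and torsion-freeness [25].

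## 4 Guarantees Without Conditioning

The constant of Theorem 1 involves the singular values of $A$. This dependence disappears when $A$ has a right inverse of finite range. Translation invariance and the quadratic loss are then unnecessary too.

**Theorem 2 (Right inverse of finite range)** *Let the rows and columns of $A$ be attached to the sites of $\mathbb G_n$ in any way. Assume that $AB=I$, that $A$ and $B$ have range $\ell\ge1$, and that $B$ has at most $q_0$ non-zero rows per site. Let $\phi(x)=\sum_i\psi_i((Ax)_i)$ for arbitrary functions $\psi_i:\mathbb R\to\mathbb R$. If $w\ge8\ell$ and $x$ is $w$-window optimal for $\phi+\lambda\|\cdot\|_0$, then for all $u$*

$$\phi(x)+(1-\varepsilon)\lambda\|x\|_0\le\phi(u)+(1+\varepsilon)\lambda\|u\|_0,\qquad\varepsilon=\frac{8d\ell q_0(2\ell+1)^{2d}}{w}.$$

This covers a truncated and regularly sampled version of the Gaussian Toeplitz model of [23].

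**Corollary 2 (Gaussian super-resolution)** *Fix integers $L\ge2$ and $\ell_0\ge1$. Place pixels on $\mathbb Z^d$ and sources on $L^{-1}\mathbb Z^d$, both modulo $n$. Let a source at $t$ contribute $\exp(-\|s-t\|^2/(2\varsigma^2))$ to pixel $s$ if $|s-t|\le\ell_0$, and zero otherwise. For all but finitely many $\varsigma>0$, Conditions 1 and 2 hold, and Theorem 2 applies with $\ell=3\ell_0$ and $q_0=2^d$.*

The resulting $\varepsilon$ depends neither on the zoom factor $L$ nor on the width $\varsigma$. Both proofs are in Appendix E.

## 5 Algorithms

Consider the following *window descent*. Start from a least-squares solution, with all windows of side $w$ marked. While some window is marked, proceed as follows.

1. Unmark it, and minimize $F_0$ over its entries by enumerating their supports.
2. If $F_0$ decreases by more than $\theta\lambda$, accept the change and mark all the windows within distance $2\ell$ of this one.

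**Proposition 2 (Approximation scheme)** *Fix a symbol that satisfies Conditions 1 and 2. There is a constant $C$ such that, for $\varepsilon\in(0,1)$, $w=\lceil C/\varepsilon\rceil$, and $\theta=\varepsilon/C$, window descent returns a point with $F_0(x)\le(1+\varepsilon)F_0^\star$. After its initialization, it uses $2^{O(\varepsilon^{-d})}N$ operations on real numbers.*

The initialization can be done with the fast Fourier transform. The next result shows that Conditions 1 and 2 imply neither a faster rate nor, unless P = NP, an efficient exact algorithm.

**Proposition 3 (Limits)** *The two symbols below satisfy Conditions 1 and 2.*

1. *For $H=(1,\ 1+z_1)$ and every $w$, some instance has a $w$-window optimal point with $F_0(x)\ge(1+\frac1{w+1})F_0^\star>0$.*
2. *For $d=2$ and $H=(1,\ 1+z_1+z_1^2,\ 1+z_2+z_2^2)$, computing $F_0^\star$ is NP-hard, even with binary data and $\lambda=1$.*

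The proofs are given in Appendix F.

## 6 Discussion

*Restrictiveness versus Performance* Theorem 1 gives a precise form, for convolutions, to the principle that stronger conditions yield better solutions. In the worst case, the principle holds for some operators and fails at every level for the others. The condition number does not separate the two classes: the example of Section 3.3 is well conditioned, whereas Corollary 2 puts no bound on the conditioning.

*Scope* The lower bounds concern worst-case data. Those of point 4 use a small $\lambda$ and put no limit on the dynamic range of $x$. The constants in the upper bounds are large, and we make no claim about the practical speed of window descent. Sign constraints and filters with infinite support are not covered. It also remains open which of the operators that violate Condition 1 or 2 admit a nonlocal approximation scheme.

# Appendices

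## A Preliminary Lemmas

Given $t\le n$, let $U$ run over the $n^d$ translates of $\{0,\dots,t-1\}^d$, which we call *boxes*. Each site lies in $t^d$ boxes. Given two sites at distance at most $2\ell$, at most $2d\ell t^{d-1}$ boxes contain the first but not the second. Hence at most $4d\ell t^{d-1}$ boxes *separate* them, that is, contain exactly one of them.

**Lemma 1** *Let $K$ have range $\ell$, and let $e_U=(KP_U-P_UK)g$. The sites of $e_U$ are within distance $\ell$ of $U$, and*

$$\sum_U\#\Sigma_{e_U}\le4d\ell(2\ell+1)^d\,t^{d-1}\,\#\Sigma_g.$$

*Proof.* The block $(s',s)$ of $KP_U-P_UK$ vanishes unless $|s-s'|\le\ell$ and $U$ separates $s$ from $s'$. It remains to sum over $s\in\Sigma_g$ and $s'$. □

**Lemma 2** *Let $A$ and $K$ have range $\ell$, with $AK=0$ and $q$ unknowns per site. Let $x$ be $w$-window optimal with tolerance $\theta$, where $w\ge4\ell$. If $u-x=Kg+h$, then, with $c=8d\ell q(4\ell+1)^d$,*

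$$F_0(x)-F_0(u)\le\frac cw\Big(\lambda\,\#\Sigma_g+\|A\|^2\|h\|^2\Big)+\theta\lambda\,\#(\Sigma_g\cup\Sigma_h).\tag{3}$$

*Proof.* If $w\ge n$, then (3) follows from Definition 1. Otherwise, let $t=w-2\ell\ge w/2$. For each box $U$, define

$$v_U=KP_Ug+P_Uh=P_U(u-x)+e_U,$$

with $e_U$ as in Lemma 1. This vector lies in a window of side $w$, and it vanishes unless $U$ meets $\Sigma_g\cup\Sigma_h$. Therefore

$$\sum_U\big(F_0(x+v_U)-F_0(x)\big)\ge-\theta\lambda\,t^d\,\#(\Sigma_g\cup\Sigma_h).\tag{4}$$

For the penalty, we have $\|x+v_U\|_0-\|x\|_0\le\|P_Uu\|_0-\|P_Ux\|_0+q\,\#\Sigma_{e_U}$. By Lemma 1,

$$\sum_U\big(\|x+v_U\|_0-\|x\|_0\big)\le t^d\Big(\|u\|_0-\|x\|_0+\frac cw\#\Sigma_g\Big).\tag{5}$$

For the data term, $Av_U=AP_Uh$ and $A(u-x)=Ah$. Expanding the squares gives

$$\sum_U\big(f(x+v_U)-f(x)\big)=t^d\big(f(u)-f(x)\big)-\frac12\sum_{s,s'}\big(t^d-\nu_{ss'}\big)\big\langle h_s,(A^TA)_{ss'}h_{s'}\big\rangle,$$

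where $\nu_{ss'}$ counts the boxes that contain both $s$ and $s'$. Only pairs with $|s-s'|\le2\ell$ contribute, and for those $0\le t^d-\nu_{ss'}\le2d\ell t^{d-1}$. The last term is thus at most

$$d\ell t^{d-1}(4\ell+1)^d\|A\|^2\|h\|^2\le t^d\,\frac cw\,\|A\|^2\|h\|^2.$$

Combining this with (4) and (5), and dividing by $t^d$, proves (3). □

## B Proof of Theorem 1, Points 1 and 2

We use the same letter for a Laurent matrix and for its operator on $\mathbb G_n$. We enlarge $\ell$ so that it bounds the ranges of the matrices built below. Note that $\|A\|\le\max_{\mathbb T^d}\|H\|$. Under Condition 1, the $r$th singular value of $H(\zeta)$ has a minimum $s_0>0$ on $\mathbb T^d$. Let $v=u-x$, so that

$$\|Av\|^2\le4\big(f(x)+f(u)\big),\qquad\#\Sigma_v\le\|x\|_0+\|u\|_0.\tag{6}$$

### B.1 Proof of Point 1

By Condition 2 and the Nullstellensatz, $\sum_Sc_Sb_S=1$ for some $c_S\in\mathcal R$. Let $E_S$ be the $q\times r$ matrix that inserts a vector at the positions $S$, and set

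$$Q=\frac1\delta\sum_Sc_S\,E_S\operatorname{adj}(H'_S)\,H'.$$

By Cramer's rule, each entry of $\operatorname{adj}(H'_S)H'$ is zero or, up to sign, a maximal minor of $H'$. Hence $Q\in\mathcal R^{q\times q}$. Moreover, $H'Q=\sum_Sc_Sb_SH'=H'$. The rows of $H$ are rational combinations of those of $H'$, so $HQ=H$.

The minors of order $r+1$ of $Q$ vanish identically. For $\zeta\in\mathbb T^d$, the kernel of $Q(\zeta)$ thus has dimension at least $q-r$. It is contained in $\ker H(\zeta)$, which has dimension $q-r$, so the two kernels are equal. It follows that $\|Q(\zeta)\xi\|\le\gamma\|H(\zeta)\xi\|$ with $\gamma=\max_{\mathbb T^d}\|Q\|/s_0$. By Parseval's identity, $\|Qv\|\le\gamma\|Av\|$.

Apply Lemma 2 with $K=I-Q$, $g=v$, and $h=Qv$. Since $\#(\Sigma_g\cup\Sigma_h)\le(2\ell+1)^d\#\Sigma_v$, (6) gives

$$F_0(x)-F_0(u)\le C_0\Big(\frac1w+\theta\Big)\big(F_0(x)+F_0(u)\big)\tag{7}$$

for $w\ge4\ell$, where $C_0$ depends only on $H$. Take $\theta=0$, $w\ge2C_0$, and a global minimizer $u$. Then $F_0(x)\le(1+4C_0/w)F_0^\star$. □

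### B.2 Proof of Point 2

Let $G(z)=H(z^{-1})^TH(z)$, and let $e_j\in\mathcal R$ be the sum of its principal minors of order $j$, with $e_0=1$. Set $K=\sum_{j=0}^r(-1)^je_{r-j}G^j$.

For $\zeta\in\mathbb T^d$, we have $K(\zeta)=\prod_{i=1}^r(\mu_iI-G(\zeta))$, where $\mu_1,\dots,\mu_r$ are the positive eigenvalues of $G(\zeta)$. This is a positive multiple of the orthogonal projector onto $\ker H(\zeta)$. On every grid, the image of $K$ is therefore $\ker A$. We can thus write $v=Kg+h$ with $h\perp\ker A$, and then $\|h\|\le\|Av\|/s_0$.

Replacing $y$ by its projection onto the image of $A$ only subtracts a constant from $F_0$. We may hence assume that $F_0^\star\le\lambda N$. For a global minimizer $u$, Lemma 2 and (6) give a constant $C_1$ such that

$$F_0(x)-F_0^\star\le\frac{C_1}w\big(\lambda N+F_0(x)+F_0^\star\big)\le\frac{C_1}w\big(3\lambda N+F_0(x)-F_0^\star\big).$$

For $w\ge\max(4\ell,2C_1)$, this yields $F_0(x)-F_0^\star\le6C_1\lambda N/w$. □

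## C Proof of Theorem 1, Point 3

For $n>4\ell$, each entry of $A^TA$ is zero or is an entry of a coefficient of $H(z^{-1})^TH(z)$. As $n$ varies, there are thus only finitely many Gram matrices of at most $k$ columns. Let $\mu>0$ be the smallest of their non-zero eigenvalues. In particular, $\mu\le\|a_i\|^2$ for all $i$.

The $r$th singular value of $H(\zeta)$ is continuous on $\mathbb T^d$. It vanishes somewhere and is positive on a dense open set. Given $\eta>0$, it therefore belongs to $(0,\eta]$ at some $\zeta$ whose coordinates are roots of unity. Let $\xi$ be a corresponding unit left singular vector, and let $n>4\ell$ be a common multiple of the orders of these roots.

Take for $y$ the real or the imaginary part of $(\xi\zeta^{-s})_s$, whichever has the larger norm. Then $y$ belongs to the image of $A$, $\|y\|^2\ge n^d/2$, and $|\langle a_i,y\rangle|\le\eta$ for all $i$.

Set $\lambda=\eta^2/\mu$. If $\|u\|_0\le k$, then

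$$f(0)-f(u)\le\frac1{2\mu}\sum_{i\in\sigma_u}\langle a_i,y\rangle^2\le\frac\lambda2\|u\|_0.$$

Hence $0$ is $k$-support optimal. Since $\eta<\sqrt{2\lambda}\|a_i\|$, it is $k$-stable by Proposition 1. Finally, $F_0^\star\le\lambda N$ and $F_0(0)\ge N/(4q)$, so

$$\frac{F_0(0)}{F_0^\star+\lambda N}\ge\frac{\mu}{8q\eta^2}.$$

This exceeds $T$ for small $\eta$. □

## D Proof of Theorem 1, Point 4

We identify a finitely supported field $(v_s)_{s\in\mathbb Z^d}$ with the Laurent vector $\sum_sv_sz^s$. Its *diameter* is that of $\Sigma_v$. Let

$$\mathcal K=\{v\in\mathcal R^q:Hv=0\}.$$

An element $v\in\mathcal K$ is *$D$-irreducible* if $\|v+\kappa\|_0\ge\|v\|_0$ for all $\kappa\in\mathcal K$ of diameter at most $D$.

A module $\mathcal L$ of real or complex Laurent vectors is *confined* if there is an integer $\rho\ge1$ with the following property. Every $v\in\mathcal L$ is a finite sum of elements of $\mathcal L$, called *pieces*, each of which has diameter at most $\rho$ and has all its sites within distance $\rho$ of $\Sigma_v$.

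### D.1 Local Shortening Implies Confinement

**Lemma 3** *If, for some integer $D\ge1$, no non-zero element of $\mathcal K$ is $D$-irreducible, then $\mathcal K$ is confined.*

*Proof.* Starting from $v\in\mathcal K$, repeatedly add an element $\kappa\in\mathcal K$ of diameter at most $D$ that decreases $\|\cdot\|_0$. This process ends at zero.

Let $m=q(D+1)^d$ and $\beta=(m/(m+1))^{1/D}<1$. For a site $o$, consider the potential

$$\Phi_o(v)=\sum_s\beta^{|s-o|}\|v_s\|_0.$$

One step switches on $j\le m$ entries and switches off at least $j+1$ entries, all at sites of $\Sigma_\kappa$. If $\omega$ is the largest weight $\beta^{|s-o|}$ on $\Sigma_\kappa$, then the smallest is at least $\beta^D\omega$. The potential thus changes by at most

$$\omega\big(j-(j+1)\beta^D\big)\le0.$$

Choose $\rho\ge D$ such that $q\sum_{|s|>\rho}\beta^{|s|}<1$. If $o$ is at distance more than $\rho$ from $\Sigma_v$, then $\Phi_o<1$ initially, and hence throughout the process. No iterate can then have a non-zero entry at $o$. All the iterates, and so all the steps $\kappa$, have their sites within distance $\rho$ of $\Sigma_v$. The vectors $-\kappa$ are the required pieces. □

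### D.2 Confinement Passes to Every Complex Point

**Lemma 4** *Let $\mathcal L$ be a confined submodule of $\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]^q$, and let $\zeta\in(\mathbb C^*)^d$. Every $v\in\mathcal L$ with $v(\zeta)=0$ can be written as $\sum_{i=1}^d(z_i-\zeta_i)v^i$ with $v^i\in\mathcal L$.*

*Proof.* We argue by induction on $d$, the case $d=0$ being trivial. Put $\tau=z_d/\zeta_d$, and let $\pi$ be the substitution $z_d=\zeta_d$. We call the coefficient of $\tau^j$ in a vector its *layer* $j$. Sites are projected by dropping their last coordinate.

*Step 1: if $h$ is a Laurent vector and $(1-\tau)h\in\mathcal L$, then $h\in\mathcal L$.*

For every $J\ge1$, we have
$$h-\tau^Jh=(1+\tau+\dots+\tau^{J-1})(1-\tau)h\in\mathcal L.$$
For large $J$, the sites of $h$ and those of $\tau^Jh$ are more than $3\rho$ apart. Each piece of $h-\tau^Jh$ then lies in the $\rho$-neighbourhood of only one of these two sets. The pieces near $\Sigma_h$ add up to $h$.

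*Step 2: the module $\pi(\mathcal L)$ is confined.*

Let $\bar v=\pi(v)$ with $v\in\mathcal L$. After multiplying $v$ by a power of $\tau$, we may assume that its non-zero layers have indices in $[0,J]$. Their sum is $\bar v$. Define

$$V=(1+\tau+\dots+\tau^{J+3\rho})\,v\in\mathcal L.$$

All the layers of $V$ with index in $[J,J+3\rho]$ are equal to $\bar v$. Decompose $V$ into pieces, and let $V'\in\mathcal L$ be the sum of those having a site in a layer $j\le J+\rho$. This vector has two properties.

- It coincides with $V$ in the layers $j\le J+\rho$.
- Any site of $V'$ in a layer $j\ge J+\rho$ has $j\le J+2\rho$. It is thus within distance $\rho$ of a site of $V$ whose layer is in $[J,J+3\rho]$. Hence its projection is within distance $\rho$ of $\Sigma_{\bar v}$.

Now let $v'=v-(1-\tau)V'\in\mathcal L$, so that $\pi(v')=\bar v$. Since $(1-\tau)V=v-\tau^{J+3\rho+1}v$, the first property shows that $v'$ vanishes in the layers $j\le J+\rho$. For $j>J+\rho$, layer $j$ of $v'$ is the difference of layers $j-1$ and $j$ of $V'$. By the second property, all the sites of $v'$ project within distance $\rho$ of $\Sigma_{\bar v}$.

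Finally, decompose $v'$ into pieces and apply $\pi$. This writes $\bar v$ as a sum of elements of $\pi(\mathcal L)$ with diameter at most $\rho$ and with sites within distance $2\rho$ of $\Sigma_{\bar v}$.

*Step 3: conclusion.*

Let $v\in\mathcal L$ with $v(\zeta)=0$. By Step 2 and the induction hypothesis, $\pi(v)=\sum_{i<d}(z_i-\zeta_i)\pi(v^i)$ for some $v^i\in\mathcal L$. The vector $v-\sum_{i<d}(z_i-\zeta_i)v^i$ belongs to $\mathcal L$ and is annihilated by $\pi$. It therefore equals $(z_d-\zeta_d)v^d$ for some Laurent vector $v^d$. By Step 1, $v^d\in\mathcal L$. □

### D.3 Existence of Irreducible Elements

**Lemma 5** *If Condition 2 fails then, for every integer $D\ge1$, $\mathcal K$ contains a non-zero $D$-irreducible element.*

*Proof.* Suppose that there is none for some $D$. We show that Condition 2 holds. This is clear if $r=q$, so let $r<q$.

By Lemma 3, $\mathcal K$ is confined. Taking real and imaginary parts, so is the complex kernel $\mathcal L=\mathcal K+i\mathcal K$. Fix $\zeta\in(\mathbb C^*)^d$, and let $\mathfrak m$ be its maximal ideal.

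The module $\mathcal L$ is finitely generated and has rank $q-r$. By Nakayama's lemma, $\dim\mathcal L/\mathfrak m\mathcal L\ge q-r$. By Lemma 4, evaluation at $\zeta$ is injective on $\mathcal L/\mathfrak m\mathcal L$. There is hence a $q\times(q-r)$ Laurent matrix $W$ such that $H'W=0$ and $W(\zeta)$ has full column rank.

Over the field of rational functions, the columns of $W$ form a basis of $\ker H'$. The maximal minors of a full-rank matrix and the complementary minors of a basis of its kernel are proportional up to signs. Thus, for one rational function $\chi$,

$$\det W_{S^c}=\pm\chi\,b_S\qquad\text{for all }S,$$

where $W_{S^c}$ consists of the rows outside $S$. The $b_S$ have no common factor, over $\mathbb R$ or over $\mathbb C$. By unique factorization, $\chi$ is a Laurent polynomial. Some $\det W_{S^c}$ is non-zero at $\zeta$, and so the corresponding $b_S$ is non-zero at $\zeta$. As $\zeta$ is arbitrary, Condition 2 holds. □

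### D.4 Construction of a Bad Stable Point

Fix $k$ and $T$. Choose an integer $\Delta\ge2d\ell(T+1)$, and let $D=(k+1)\Delta+4k\ell$. Lemma 5 provides a non-zero $D$-irreducible $v\in\mathcal K$.

Given $o\in\{0,\dots,\Delta-1\}^d$, call *wall* the set of sites $s$ such that $s_i-o_i\in\{0,\dots,2\ell-1\}$ modulo $\Delta$ for some $i$. Its complement consists of cubic *cells* of diameter less than $\Delta$, at mutual distances greater than $2\ell$. A given site is in the wall for at most a fraction $2d\ell/\Delta\le1/(T+1)$ of the choices of $o$. For some $o$, the restriction $v^{\rm wall}$ of $v$ to the wall and the remainder $x=v-v^{\rm wall}$ thus satisfy

$$x\ne0,\qquad\|x\|_0\ge T\,\|v^{\rm wall}\|_0.\tag{8}$$

Take $n$ so large that the $(D+2\ell)$-neighbourhood of $\Sigma_v$ embeds isometrically in $\mathbb G_n$. Set $y=Ax=-Av^{\rm wall}$.

*Claim: no $\kappa\in\ker A$ satisfies both $\#(\sigma_\kappa\setminus\sigma_x)\le k$ and $\|x+\kappa\|_0<\|x\|_0$.*

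Suppose that $\kappa$ does. Join two sites of $\Sigma_\kappa$ when their distance is at most $2\ell$. The restrictions of $\kappa$ to the connected components have images with disjoint supports, so each of them belongs to $\ker A$. One of them, say $\kappa'$, satisfies $\|x+\kappa'\|_0<\|x\|_0$. In particular, it meets $\Sigma_x$.

A simple path in $\Sigma_{\kappa'}$ contains at most $k$ sites outside $\Sigma_x$. The rest of the path consists of at most $k+1$ stretches, each contained in one cell. Hence $\kappa'$ has diameter at most $D$, and it lifts to an element of $\mathcal K$. But then

$$\|v+\kappa'\|_0\le\|x+\kappa'\|_0+\|v^{\rm wall}\|_0<\|x\|_0+\|v^{\rm wall}\|_0=\|v\|_0,$$

which contradicts irreducibility. This proves the claim.

The columns indexed by $\sigma_x$ are independent, since otherwise a kernel vector supported in $\sigma_x$ could be scaled to cancel an entry of $x$. In particular, $y\neq0$. Choose $\lambda>0$ so small that

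- $|x_i|>\sqrt{2\lambda}/\|a_i\|$ for all $i\in\sigma_x$,
- $\lambda\|x\|_0<\frac12\operatorname{dist}(y,E)^2$ for every subspace $E$ that is spanned by a set of columns and does not contain $y$.

By Proposition 1, $x$ is a strict local minimizer of $\tilde F$.

Let $\#(\sigma_u\setminus\sigma_x)\le k$. If the columns indexed by $\sigma_u$ do not span $y$, then $F_0(u)>\lambda\|x\|_0=F_0(x)$. Otherwise, $Au'=y$ for some $u'$ with $\sigma_{u'}\subseteq\sigma_u$. The claim, applied to $u'-x$, gives $\|u\|_0\ge\|u'\|_0\ge\|x\|_0$, and again $F_0(u)\ge F_0(x)$. Hence $x$ is $k$-stable.

Finally, $F_0^\star\le F_0(-v^{\rm wall})=\lambda\|v^{\rm wall}\|_0$. By (8), $F_0(x)\ge TF_0^\star$. □

## E Proofs of Theorem 2 and Corollary 2

### E.1 Proof of Theorem 2

The case $w\ge n$ is immediate. Otherwise, let $t=w-4\ell\ge w/2$ and $v=u-x$. For each box $U$, set

$$e_U=(AP_U-P_UA)v,\qquad v_U=P_Uv-Be_U.$$

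By Lemma 1, $v_U$ lies in a window of side $w$. Since $AB=I$, we have $Av_U=P_UAv$. Hence $A(x+v_U)$ equals $Au$ on $U$ and $Ax$ elsewhere, so that

$$\sum_U\big(\phi(x+v_U)-\phi(x)\big)=t^d\big(\phi(u)-\phi(x)\big).$$

Moreover, $\|Be_U\|_0\le q_0(2\ell+1)^d\#\Sigma_{e_U}$. Lemma 1 then gives

$$\sum_U\big(\|x+v_U\|_0-\|x\|_0\big)\le t^d\big(\|u\|_0-\|x\|_0+\varepsilon\,\#\Sigma_v\big).$$

Summing the window inequalities and using $\#\Sigma_v\le\|x\|_0+\|u\|_0$ completes the proof. □

### E.2 Proof of Corollary 2

Let $\omega=\exp(-1/(2L^2\varsigma^2))$. For $d=1$, the symbol has the entries

$$h_a(z)=\sum_{|m-a/L|\le\ell_0}\omega^{(Lm-a)^2}z^m,\qquad0\le a<L.$$

View $\omega$ as an indeterminate. The exponents are strictly convex in $m$, so the Newton polygon of $h_a$ has slopes $L^2(2m+1)-2La$. As $L\ge2$, the slopes for $a=0$ and those for $a=1$ differ modulo $2L^2$. The roots of the two polynomials therefore have different $\omega$-adic valuations.

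It follows that the resultant in $z$ of $z^{\ell_0}h_0$ and $z^{\ell_0-1}h_1$ is a non-zero polynomial in $\omega$. Outside its finitely many zeros, Bézout's identity gives $c_0h_0+c_1h_1=1$, where $c_0$ and $c_1$ have exponents in $[0,3\ell_0]$.

In dimension $d$, the entries of the symbol are the products $\prod_ih_{a_i}(z_i)$. Multiplying the $d$ identities gives a right inverse of range $3\ell_0$ with at most $2^d$ non-zero rows per site. In particular, the entries have no common zero in $(\mathbb C^*)^d$, which implies both conditions. □

## F Proofs of Propositions 2 and 3

### F.1 Proof of Proposition 2

Initially, $F_0(x)-F_0^\star\le\lambda N$, so at most $N/\theta$ changes are accepted. Each of them marks $O(w^d)$ windows. Testing one window requires at most $2^{qw^d}$ least-squares problems of size $O(w^d)$. This gives the operation count.

The possible gain in a window depends only on the entries within distance $2\ell$ of it. The output is thus $w$-window optimal with tolerance $\theta$. For $C$ large enough, $C_0(1/w+\theta)\le\varepsilon/4$, and (7) gives $F_0(x)\le(1+\varepsilon)F_0^\star$. □

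### F.2 Proof of Proposition 3

Both symbols have an entry equal to 1, so both conditions hold.

1. Let $m\in\{w,w+1\}$ be odd, let $n$ be a large multiple of $2m$, and take $y\equiv1$ and $\lambda=1/2$. Tile each line in the first direction periodically, with one single pixel followed by $(m-1)/2$ dominoes. This defines $x$ with $F_0(x)=\lambda n^d(m+1)/(2m)$. A tiling by dominoes shows that $F_0^\star\le\lambda n^d/2$.

   On each line, a window contains at most one single pixel of $x$. If the tiles of $x$ located in the window cover $c$ pixels of this line, there are thus $\lceil c/2\rceil$ of them. Replacing them by $j$ columns costs at least $\frac12(j+\max(c-2j,0))\ge\frac12\lceil c/2\rceil$. Hence $x$ is $w$-window optimal, and its ratio is at least $1+1/m$.

2. It is NP-complete to decide whether a finite figure $\Omega\subset\mathbb Z^2$ can be tiled by horizontal and vertical bars of length three [2]. Let $y$ be the indicator of $\Omega$ on a large enough grid. Each column covers at most three pixels, so
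$$F_0(x)\ge\|x\|_0+\tfrac12\max(\#\Omega-3\|x\|_0,\,0)\ge\#\Omega/3.$$
Equality throughout requires $\#\Omega/3$ columns that cover $\Omega$, which form a tiling by bars. Conversely, a tiling attains this value. □
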